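# SINGLE-EXPONENTIAL SOLUTION BOUNDS FOR CIRCULAR OPTIMIZATION AWAY FROM THRESHOLD ANGLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infeasible full Nesterov–Todd step methods for circular optimization need a bound $\xi$ on an optimal pair, and their iteration bound grows with $\log\xi$. With $N$ cones, the least such $\xi$ can be doubly exponential in $N$, or infinite. We keep the data fixed, shift all angles by a common amount $t$, and bound $\xi$ where the primal and dual problems are feasible. For integer data, $\xi$ is at most a single-exponential constant divided by a product of distances from $t$ to at most $2N$ thresholds. The resulting pole order $N$ is sharp. For real data we obtain a bound of Vavasis–Ye type, linear in the norms of the right-hand side and the cost. It holds away from the ends of the feasibility interval and from a finite set that depends on neither vector. Consequently, for integer data and $t$ uniform on a subinterval of length $\ell$ of the feasibility interval, a restarted method finds an $\epsilon$-solution in an expected number of iterations polynomial in the input length, $\log(1/\ell)$ and $\log(1/\epsilon)$.

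*2020 Mathematics Subject Classification.* 90C51, 90C25, 90C31.

*Key words and phrases.* Circular optimization, infeasible interior-point methods, size of solutions, smoothed complexity.

## 1. Introduction

A circular optimization (CO) problem asks for the minimum of a linear function over those solutions of a linear system that lie in a product of circular cones. The circular cone of angle $\phi\in(0,\frac\pi2)$ is

$$Q_\phi=\{(x_0;\bar x):\ x_0\ge\cot(\phi)\|\bar x\|\}.$$

Split $x\in\mathbb R^n$ into blocks $x^j\in\mathbb R^{n_j}$ with $n_j\ge2$, $j=1,\dots,N$, and put $Q_\theta=Q_{\theta_1}\times\dots\times Q_{\theta_N}$. Let $I_\theta$ be the diagonal matrix that fixes each $x^j_0$ and multiplies $\bar x^j$ by $\cot\theta_j$. As in [10], we study

$$\min\{c^TI_\theta^2x:\ AI_\theta^2x=b,\ x\in Q_\theta\},\tag{P}$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\in Q_\theta\},\tag{D}$$

where $A\in\mathbb R^{m\times n}$ has rank $m\ge1$. An *optimal pair* consists of feasible solutions with equal objective values. We write $e$ for the vector whose blocks are all $(1;0)$, and $\Gamma=1+\|A\|+\|b\|+\|c\|$, with Euclidean and spectral norms.

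Alzalg [1] described the Jordan algebra of the circular cone, and Bai et al. [3] gave a kernel-function method for CO. Roos [15] introduced a full-step infeasible interior-point method (IIPM) for linear optimization (LO), which Gu et al. [8] carried over to symmetric cones. Kheirfam and Wang [10] obtained a version for CO with one Nesterov–Todd (NT) step per iteration. It starts from $(\xi e,0,\xi e)$, and its analysis assumes that $\xi e-x^*-s^*\in Q_\theta$ for some optimal pair.

For LO this assumption is harmless. Cramer's rule gives $\log\xi=O(m\log\Gamma)$ for integer data. For real data, $\xi$ is bounded in terms of the condition number $\bar\chi_A$ and the sizes of $b$ and $c$. Bounds of this kind underlie the algorithms of Tardos [17] and of Vavasis and Ye [18]; see also Dadush et al. [6].

For CO, a feasible pair of problems may have no optimal pair. When it has one, Khachiyan's example shows that $\xi\ge2^{2^N}$ is possible with small integer data. The general bounds of Porkolab and Khachiyan [13] are accordingly doubly exponential, and Pataki and Touzov [11] showed that such growth is common in semidefinite optimization.

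Two ways around this difficulty are known.

- *Perturbing the entries of the data.* This was done by Dunagan et al. [7] for LO and by Amelunxen and Bürgisser [2] for general cones. Recently, Tang and Lim [16] decided semidefinite feasibility exactly in expected polynomial time after randomizing the low bits of every independent entry of the constraint matrices.
- *Polyhedral approximation.* The construction of Ben-Tal and Nemirovski [4] leads to small feasible points in slightly wider cones, but not to a bound on exact optimal pairs. Bondar and Vavasis [5] showed that its circuit imbalance is exponential in the number of approximation steps.

The angles play no part in the analysis of [10], except through $\xi$ and the initial residuals. This suggests a question: *for fixed $A,b,c$, how does the least admissible $\xi$ depend on the angles?* We replace every $\theta_j$ by $\theta_j-t$, call this least value $\xi(t)$, and prove the following at values of $t$ where both problems are feasible.

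- For integer data there are thresholds $p_j\le d_j$, $j=1,\dots,N$, away from which
$$\xi(t)\le (n+1)^{8}\,\Gamma^{O(m)}\prod_{j=1}^N\frac{O(n_j)}{\delta_j(t)}.$$
Here $\delta_j(t)$ is the distance from $t$ to $[p_j,d_j]$ outside this interval, and $(t-p_j)(d_j-t)$ inside it (Theorem 4.3).
- For real data there is a finite set $\Theta(A)$, independent of $b$ and $c$, such that
$$\xi(t)\le2\big(36\sqrt N\,\bar\chi_A/\delta\big)^{2N}\big(\|\hat b\|+\|\hat c\|\big).$$
Here $\delta>0$ is the distance from $t$ to $\Theta(A)$ and to the ends of the feasibility interval, and $\hat b,\hat c$ are the least-norm solutions of the primal and dual equations (Theorem 4.6).

It follows that one random scalar, drawn from the feasibility interval, makes the expected iteration count polynomial (Theorem 4.7). The data, with all their sparsity and degeneracy, are left untouched. We know of no earlier single-exponential bound on exact optimal pairs under a one-parameter perturbation. Unlike [16], we count iterations in exact arithmetic, not bit operations.

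Section 2 introduces thresholds. Section 3 describes the shifted problems and the algorithm. Section 4 contains the two upper bounds, examples on their sharpness, and the complexity bound. Section 5 concludes.

## 2. Circular cones and thresholds

The Euclidean dual of $Q_\phi$ is $Q_{\pi/2-\phi}$. A vector has *depth at least $r$* in a cone if the closed ball of radius $r$ around it lies in the cone. Depths add under addition of vectors. The *support* of a vector is the set of its nonzero blocks, and $w_S$ is the restriction of $w$ to a set $S$ of blocks.

**Lemma 2.1.** *(i) If $w\in Q_\phi$ and $\phi<\phi+\eta<\frac\pi2$, then $w$ has depth at least $\eta\|w\|/2$ in $Q_{\phi+\eta}$.*

*(ii) If $w$ has depth at least $1$ in a convex cone $Q$, then $v+rw\in Q$ whenever $\|v\|\le r$, and $w^Tu\ge\|u\|$ for all $u\in Q^*$.*

*Proof.* Moving $w\neq0$ by at most $\|w\|\sin\eta$ turns it by an angle at most $\eta$, and $\sin\eta\ge\eta/2$. This gives (i). For (ii), note that $w+v/r$ and $w-u/\|u\|$ lie in $Q$ when they are defined. ∎

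Fix base angles $\theta_j^0$ and put $\theta_j(t)=\theta^0_j-t$. These are admissible angles for $t$ in the interval

$$J=(t_-,t_+),\qquad t_-=\max_j\theta_j^0-\tfrac\pi2,\qquad t_+=\min_j\theta_j^0,$$

whose length is at most $\pi/2$. Let

$$K_t^j=Q_{\pi/2-\theta_j(t)},\qquad K_t=K^1_t\times\dots\times K^N_t .$$

The cone $K_t$ widens as $t$ grows, and its dual $K_t^*=Q_{\theta(t)}$ narrows.

To homogenize, we append a scalar block with index $0$ and cone $K_t^0=\mathbb R_+$, and write $\tilde K_t=K_t\times\mathbb R_+$. The *thresholds* of a subspace $\mathcal L\subseteq\mathbb R^{n+1}$ are

$$\alpha_j=\inf\{t\in J:\ w^j\ne0\text{ for some }w\in\mathcal L\cap\tilde K_t\},\qquad j=0,\dots,N,$$

with $\inf\emptyset=t_+$.

The next lemma is a parametric form of the Goldman–Tucker theorem. Peña and Roshchina [12] describe the more complicated partition that can occur for a fixed product of cones. The finiteness of the exceptional set parallels that of the growth rates in the von Neumann model [9].

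**Lemma 2.2.** *With $\sup\emptyset=t_-$, we have*

$$\alpha_j=\sup\{t\in J:\ u^j\neq0\text{ for some }u\in\mathcal L^\perp\cap\tilde K_t^*\}.\tag{1}$$

*Let $t\in J\setminus\{\alpha_1,\dots,\alpha_N\}$ and $t_j=(t+\alpha_j)/2$. Then $t\ne\alpha_0$, and there are $w\in\mathcal L$ and $w'\in\mathcal L^\perp$ such that, for $j=0,\dots,N$,*

$$\begin{aligned}0\ne w^j\in K^j_{t_j},\quad &w'^j=0&&\text{if }\alpha_j<t,\\ w^j=0,\quad &0\ne w'^j\in (K^j_{t_j})^*&&\text{if }\alpha_j>t.\end{aligned}$$

*Proof.* Assume first that $t$ differs from all of $\alpha_0,\dots,\alpha_N$. Let $a_1<\dots<a_r$ be the distinct thresholds below $t$, and let $\varepsilon>0$ be small. The cones are pointed, so by summing witnesses we get $w_i\in\mathcal L\cap\tilde K_{a_i+\varepsilon}$ with support $\{j:\alpha_j\le a_i\}$. Put $w=\sum_i\eta^iw_i$. If $\alpha_j=a_i$, then $\eta^{-i}w^j\to w_i^j$ as $\eta\downarrow0$, and this limit is interior to $K^j_{t_j}$. Hence $w$ has the required properties for small $\eta$.

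Let $B=\{j:\alpha_j<t\}$. Since $w^j$ is interior to $K_t^j$ for $j\in B$, every $u\in\mathcal L^\perp\cap\tilde K^*_t$ vanishes on $B$.

The projection of $\mathcal L$ onto the blocks outside $B$ meets the product of their cones only at $0$. Otherwise, adding a large multiple of $w$ would give an element of $\mathcal L\cap\tilde K_t$ that is nonzero outside $B$. By separation, $\mathcal L^\perp$ contains a vector that vanishes on $B$ and is interior to $(K_t^j)^*$ for every $j\notin B$.

These two facts hold for all but finitely many $t$, so (1) follows by monotonicity. The first paragraph, applied to $\mathcal L^\perp$ with the direction of $t$ reversed, now gives $w'$.

Finally, suppose that $t=\alpha_0\notin\{\alpha_1,\dots,\alpha_N\}$. Choose $t'<t<t''$ in $J$ so that $[t',t'']$ contains none of $\alpha_1,\dots,\alpha_N$. Let $w$ be the vector constructed at $t'$, and take $v\in\mathcal L\cap\tilde K_{t''}$ with $v^0>0$. Every other nonzero block of $v$ lies in the support of $w$. So $v+rw\in\tilde K_{t'}$ for large $r$, contradicting $\alpha_0>t'$. ∎

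## 3. An infeasible algorithm with restarts

### 3.1. The shifted problems

At the angles $\theta(t)$, the substitution $z=I_\theta^2x$ turns (P) and (D) into

$$\min\{c^Tz:\ Az=b,\ z\in K_t\},\tag{$P_t$}$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\in K_t^*\}.\tag{$D_t$}$$

Feasible $z$ and $s$ form an optimal pair exactly when $z^Ts=0$. Put

$$t_P=\inf\{t\in J:(P_t)\text{ is feasible}\},\qquad t_D=\sup\{t\in J:(D_t)\text{ is feasible}\}.$$

Both problems are feasible on the *feasibility interval* $(t_P,t_D)$.

Let $\xi(t)$ be the infimum of those $\xi$ for which $\xi e-x^*-s^*\in Q_{\theta(t)}$ for some optimal pair, and let $\xi(t)=\infty$ if there is no optimal pair. For a given pair, the least such $\xi$ is the largest value of $w^j_0+\cot(\theta_j)\|\bar w^j\|$, where $w=x^*+s^*$. Since $z_0^j=x_0^j$,

$$\inf\max_j(z^j_0+s^j_0)\le\xi(t)\le2\inf\max_j(z^j_0+s^j_0),\tag{2}$$

where the infima run over optimal pairs.

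We attach to the data the matrices

$$G_P=\begin{pmatrix}A&-b\end{pmatrix},\qquad G_D=\begin{pmatrix}A&0\\c^T&1\end{pmatrix},$$

both of norm at most $\Gamma$. For $j=1,\dots,N$, let $p_j$ and $d_j$ be the $j$th thresholds of $\ker G_P$ and $\ker G_D$. If $(u;\kappa)\in\ker G_D$, then $(u;0)\in\ker G_P$. Hence $p_j\le d_j$. When both problems are feasible, block $j$ is forced to vanish in the primal problem for $t<p_j$, and in the dual problem for $t>d_j$.

### 3.2. The restarted method

An *$\epsilon$-solution* is a point of the cones at which $\operatorname{tr}(x\circ s)=2z^Ts$ and both residual norms are at most $\epsilon$. The dual residual is measured in the norm $\|r\|_{\theta,F}=\sqrt2\|I_\theta r\|$.

By [10, Theorem 4.8], if $\xi>\xi(t)$, then the full NT-step IIPM started at $(\xi e,0,\xi e)$ finds an $\epsilon$-solution within

$$O\left(N\log\frac{\max\{2N\xi^2,\ \|b-\xi Ae\|,\ \|c-\xi e\|_{\theta,F}\}}{\epsilon}\right)\tag{3}$$

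iterations. We use only the order of this bound, which is also that of [8]. Since $\xi(t)$ is unknown, we restart with larger guesses, as Roos [15] does.

> **Algorithm 1**
>
> **Input:** $\epsilon\in(0,1)$.
>
> Set $\xi:=\xi_0:=N+\Gamma+1/\epsilon+1/(t_+-t)$.
>
> **repeat**
>
> &emsp;Run the IIPM from $(\xi e,0,\xi e)$.
>
> &emsp;If an iterate leaves the interior of the cones, or the bound (3) is exceeded, abandon the run and set $\xi:=\xi^2$.
>
> **until** an $\epsilon$-solution is found.

**Lemma 3.1.** *If $\xi(t)<\infty$, Algorithm 1 takes $O(N\log(\xi_0+\xi(t)))$ iterations in total.*

*Proof.* We have $\cot\theta_j(t)\le1/(t_+-t)$. Hence, for $\xi\ge\xi_0$, the bound (3) is $O(N\log\xi)$. The values of $\log\xi$ double from run to run, and the last guess is at most $\max\{\xi_0,\xi(t)^2\}$. ∎

## 4. Analysis of the algorithm

By Lemma 3.1, it remains to bound $\xi(t)$.

### 4.1. Upper bound for $\xi(t)$ with integer data

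In this subsection $A,b,c$ are integer. In the next two lemmas, $\mathcal L\subseteq\mathbb R^{n+1}$ is the kernel or the row space of $G\in\{G_P,G_D\}$. Put

$$h=(n+1)(m+2)\Gamma^{m+1}.$$

**Lemma 4.1.** *Let $V$ be an integer matrix with nonzero columns $V_1,\dots,V_l$. If $\{\mu:V\mu\in\mathcal L\}$ is a line, then it contains a nonzero integer vector $\mu$ with*

$$\|V\mu\|\le(m+2)\Gamma^{m+1}\prod_i\|V_i\|.$$

*Proof.* If $\mathcal L=\ker G$, then $GV$ has rank $l-1\le m+1$. Take for $\mu$ the signed maximal minors of $l-1$ independent rows of $GV$. Hadamard's inequality gives $|\mu_i|\le\Gamma^{l-1}\prod_{k\ne i}\|V_k\|$, and the bound follows.

If $\mathcal L$ is the row space, delete rows of $G$ until the remaining $r\le m+1$ rows form a basis of $\mathcal L$. Then $(V,\,-G^T)$ has a one-dimensional kernel. Its minors give an integer generator $(\mu;y)$ with $\mu\neq0$ and $|y_i|\le\Gamma^{r-1}\prod_k\|V_k\|$. Now use $V\mu=G^Ty$. ∎

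The next lemma replaces each curved cone by a narrow polyhedral one, in the spirit of [4]. Each face of the replacement is spanned by unit vectors and a single long integer vector. A block therefore costs only one factor $1/\eta_j$, whatever its dimension.

**Lemma 4.2.** *Let $w\in\mathcal L$ and $S\subseteq\{1,\dots,N\}$. Suppose that $0\ne w^j\in Q_{\psi_j-\eta_j}$ for $j\in S$, where $0<\eta_j<\psi_j<\frac\pi2$. Then there is an integer vector $\hat w\in\mathcal L$ such that:*

1. *$\hat w^j$ has depth at least $1$ in $Q_{\psi_j}$ for $j\in S$;*
2. *each coordinate outside the blocks of $S$ has the same sign ($+$, $0$ or $-$) in $\hat w$ as in $w$;*
3. *$\|\hat w\|\le h\prod_{j\in S}(8\sqrt{n_j}/\eta_j)$.*

*Proof.* For $j\in S$, let $\omega^j$ be the positive multiple of $w^j$ of norm $5\sqrt{n_j}/\eta_j$. Choose an integer vector $g^j$ with $\|g^j-\omega^j\|_\infty\le\frac12$. By Lemma 2.1, $\omega^j$ has depth at least $\frac52\sqrt{n_j}$ in $Q_{\psi_j}$. Hence, whenever $\|q\|_\infty\le1$,

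$$g^j+q\ \text{ has depth at least }1\text{ in }Q_{\psi_j},\qquad \|g^j+q\|\le8\sqrt{n_j}/\eta_j.\tag{4}$$

Let $E$ be the set of coordinates outside the blocks of $S$ at which $w$ is nonzero. Define a linear map $T$ by letting $T(\lambda,q,\pi)$ have block $\lambda_jg^j+q^j$ for $j\in S$, coordinate $\pi_i\operatorname{sign}(w_i)$ for $i\in E$, and zeros elsewhere. Consider the pointed polyhedral cone

$$\mathcal C=\{(\lambda,q,\pi):\ \|q^j\|_\infty\le\lambda_j\ (j\in S),\ \ \pi\ge0,\ \ T(\lambda,q,\pi)\in\mathcal L\}.$$

The vector $w$ is the image of a point of $\mathcal C$ at which all $\lambda_j$ and $\pi_i$ are positive. So each of these variables, of which there are at most $n+1$, is positive on some extreme ray of $\mathcal C$.

Fix an extreme ray and turn the inequalities that are tight on it into equations. The remaining free parameters are the positive $\lambda_j$, the $q^j_i$ with $|q_i^j|<\lambda_j$, and the positive $\pi_i$. Collect them in a vector $\mu$, so that $T$ becomes $V\mu$. The columns of $V$ are signed unit vectors, together with at most one vector $g^j+q$, $q\in\{0,\pm1\}^{n_j}$, for each $j\in S$. Extremality says that $\{\mu:V\mu\in\mathcal L\}$ is a line. By Lemma 4.1 and (4), the ray has an integer generator whose image has norm at most

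$$(m+2)\Gamma^{m+1}\prod_{j\in S}(8\sqrt{n_j}/\eta_j).$$

Add one such generator for each variable $\lambda_j$ and $\pi_i$, and let $\hat w$ be the image of the sum. In the sum all these variables are positive integers, so (4) gives the first property. The other two are immediate. ∎

For $t\notin\{p_j,d_j\}$, define

$$\delta_j(t)=\begin{cases}p_j-t,&t<p_j,\\(t-p_j)(d_j-t),&p_j<t<d_j,\\t-d_j,&t>d_j.\end{cases}$$

**Theorem 4.3.** *Let $A,b,c$ be integer. Suppose that $(P_t)$ and $(D_t)$ are feasible and that $t$ is none of $p_1,\dots,p_N,d_1,\dots,d_N$. Then an optimal pair exists, and*

$$\xi(t)\le8h^4\prod_{j=1}^N\frac{256\,n_j}{\delta_j(t)}.$$

*Proof.* Partition the blocks into

$$Z=\{j:t<p_j\},\qquad M=\{j:p_j<t<d_j\},\qquad F=\{j:d_j<t\}.$$

Write $\Pi_S=\prod_{j\in S}256n_j/\delta_j(t)$, and let $\Pi$ be the product over all blocks. Every factor is at least $1$.

Primal feasibility shows that the threshold of block $0$ for $\ker G_P$ is at most $t$. Dual feasibility and (1) show that the threshold of block $0$ for $\ker G_D$ is at least $t$. By Lemma 2.2, both inequalities are strict.

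Apply Lemma 2.2 to the two kernels. Then apply Lemma 4.2 to each of the four resulting vectors, with $\eta_j$ equal to half the distance from $t$ to the relevant threshold. We obtain the following.

(a) From $\ker G_P$, with $S=M$: a vector $\hat z$ and a number $\hat\tau\ge1$ with $A\hat z=\hat\tau b$ and $\hat z_Z=0$. For $j\in M$, the block $\hat z^j$ has depth at least $1$ in $K_t^j$.

(b) From the row space of $G_D$, with $S=M$: a vector $\hat s$ and a number $\hat\rho\ge1$ with $\hat s\in\hat\rho c+\operatorname{range}A^T$ and $\hat s_F=0$. For $j\in M$, the block $\hat s^j$ has depth at least $1$ in $(K_t^j)^*$.

(c) From $\ker G_D$, with $S=F$: a vector $u\in\ker A$ that vanishes outside $F$ and whose blocks in $F$ have depth at least $1$ in $K_t^j$.

(d) From the row space of $G_P$, with $S=Z$: a vector $v\in\operatorname{range}A^T$ that vanishes outside $Z$ and whose blocks in $Z$ have depth at least $1$ in $(K_t^j)^*$.

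Their norms satisfy

$$\|\hat z\|\,\|\hat s\|\le h^2\Pi_M,\qquad\|u\|\le h\Pi_F,\qquad\|v\|\le h\Pi_Z.$$

Consider the reduced primal-dual pair in which the cone conditions are

$$z_Z=0,\quad z^j\in K_t^j\ (j\in M),\quad z_F\text{ free};\qquad s_Z\text{ free},\quad s^j\in(K_t^j)^*\ (j\in M),\quad s_F=0.$$

The points $\hat z/\hat\tau$ and $\hat s/\hat\rho$ are feasible and lie in the relative interiors of these two cones. By conic duality [14, Theorem 31.4], the reduced pair has feasible solutions $z',s'$ with $z'^Ts'=0$.

Since $z'-\hat z/\hat\tau\in\ker A$ is orthogonal to $s'-\hat s/\hat\rho\in\operatorname{range}A^T$,

$$\hat\tau\,z'^T\hat s+\hat\rho\,\hat z^Ts'=\hat z^T\hat s.$$

Only blocks in $M$ contribute to these inner products. Lemma 2.1(ii) therefore gives

$$\|z'_M\|+\|s'_M\|\le h^2\Pi_M.\tag{5}$$

The free parts can be chosen small. For a submatrix of $A$, the product of the squared nonzero singular values is a positive integer. So each of these singular values is at least $\Gamma^{-(m-1)}$.

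Replace $z'_F$ by the least-norm solution of $A_Fz_F=b-A_Mz'_M$. Replace $s'_Z$ by $(c-A^Ty)_Z$, where $y$ is the least-norm solution of $(A^Ty)_{M\cup F}=(c-s')_{M\cup F}$. These changes preserve feasibility for the reduced pair and the equation $z'^Ts'=0$. By (5),

$$\|z'_F\|\le\Gamma^m(1+h^2\Pi_M)\le h^3\Pi_M,\qquad \|s'_Z\|\le\Gamma+\Gamma^m(\Gamma+h^2\Pi_M)\le h^3\Pi_M.$$

Finally, put

$$z^*=z'+h^3\Pi_M\,u,\qquad s^*=s'+h^3\Pi_M\,v.$$

By Lemma 2.1(ii), these are feasible for $(P_t)$ and $(D_t)$. We have $z^*_Z=0$ and $s^*_F=0$, and the blocks in $M$ are unchanged, so $z^{*T}s^*=0$. Every block of $z^*$ and of $s^*$ has norm at most $2h^4\Pi$. Now use (2). ∎

As $t$ approaches a point $t_0$ from one side, each $\delta_j(t)$ vanishes to at most first order. Hence $\xi(t)=O(|t-t_0|^{-k})$ within the feasibility interval, where $k\le N$ is the number of blocks $j$ with $t_0\in\{p_j,d_j\}$.

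### 4.2. Upper bound for $\xi(t)$ with real data

Now $A,b,c$ are arbitrary. Let

$$\bar\chi_A=\sup_D\|A^T(ADA^T)^{-1}AD\|,\qquad \chi=\sqrt N\,\bar\chi_A\ge1,$$

where $D$ ranges over positive diagonal matrices. We use the following *lifting property* [6, Propositions 2.1(iv) and 2.4]. If $\mathcal L$ is $\ker A$ or $\operatorname{range}A^T$, $w\in\mathcal L$, and $S$ is a set of blocks, then some $w'\in\mathcal L$ satisfies

$$w'_S=w_S,\qquad\|w'\|\le\bar\chi_A\|w_S\|\le\chi\max_{j\in S}\|w^j\|.\tag{6}$$

For $S=\emptyset$ we take $w'=0$. For each nonempty $S\subseteq\{1,\dots,N\}$, define

$$\beta_S=\inf\{t\in J:\ S\text{ is the support of a vector in }\ker A\cap K_t\},$$

$$\beta'_S=\sup\{t\in J:\ S\text{ is the support of a vector in }\operatorname{range}A^T\cap K_t^*\}.$$

Let $\Theta(A)$ consist of these numbers, omitting those whose defining set is empty. It has at most $2^{N+1}-2$ elements and depends only on $A$ and the base angles.

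For the rest of this subsection, fix $t\in(t_P,t_D)\setminus\Theta(A)$ and put

$$\delta=\operatorname{dist}\big(t,\Theta(A)\cup\{t_P,t_D\}\big)<1,\qquad R=36\chi/\delta .$$

The proofs below group blocks into layers separated by large gaps, an idea taken from Vavasis and Ye [18].

**Lemma 4.4.** *Let $\emptyset=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_r$ and $k=|T_r|$. Suppose that each $T_i$, $i\ge1$, is the support of a vector $w_i\in\ker A\cap K_{t-\delta/2}$. Then there is $\hat w\in\ker A$, vanishing outside $T_r$, such that for $j\in T_i\setminus T_{i-1}$ the block $\hat w^j$ has depth at least $1$ in $K_t^j$ and*

$$\|\hat w^j\|\le2R^{\,k-|T_{i-1}|}.$$

*Proof.* Number the blocks so that $T_i=\{1,\dots,|T_i|\}$ and $\|w_i^j\|$ is nonincreasing in $j$ on $T_i\setminus T_{i-1}$. For $j\in T_i\setminus T_{i-1}$, use (6) to find $v_j\in\ker A$ that agrees with $w_i/(\chi\|w_i^j\|)$ on the blocks $j,\dots,N$ and has $\|v_j\|\le1$. Put

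$$\hat w=\sum_{l=1}^kR^{\,k+1-l}v_l.$$

This vector vanishes outside $T_r$.

Consider a block $j\le k$. The terms with $l<j$ lie in $K_t^j$. By Lemma 2.1(i), the term with $l=j$ has depth at least $R^{k+1-j}\delta/(4\chi)=9R^{k-j}$. The terms with $l>j$ have total norm at most $2R^{k-j}$. So $\hat w^j$ has depth at least $1$.

If $j\in T_i\setminus T_{i-1}$, then $v_l^j=0$ for all $l\in T_{i-1}$. Summing the other terms gives the norm bound. ∎

**Lemma 4.5.** *Let $z^\circ\in K_t$, and let $\hat z$ be the least-norm solution of $Az=Az^\circ$. Then there is $z\in K_t$ with*

$$Az=Az^\circ,\qquad c^Tz\le c^Tz^\circ,\qquad\max_j\|z^j\|\le R^{2N}\|\hat z\|.$$

*Proof.* Since $(D_{t+\delta/2})$ is feasible,

$$c^Tw\ge0\quad\text{for all }w\in\ker A\cap K_{t+\delta/2}.\tag{7}$$

If $\hat z=0$, we may therefore take $z=0$. Otherwise, let $z$ have least norm among the points of $K_t$ with $Az=Az^\circ$ and $c^Tz\le c^Tz^\circ$. Put $a_j=\max\{\|z^j\|,\|\hat z\|\}$, and number the blocks so that

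$$a_1\ge\dots\ge a_N\ge a_{N+1}:=\|\hat z\|>0.$$

For $1\le i\le N$, apply (6) to $z-\hat z$ on the blocks $i+1,\dots,N$, and add $\hat z$ to the result. This gives a vector $f_i$ that agrees with $z$ on those blocks and satisfies

$$Af_i=Az,\qquad\|f_i\|\le3\chi a_{i+1}.$$

Call $i$ a *break* if $a_i>Ra_{i+1}$. At a break, every $j\le i$ has $a_j=\|z^j\|$ and $\|f_i^j\|<\delta\|z^j\|/4$. By Lemma 2.1(i), $z-f_i$ lies in $\ker A\cap K_{t+\delta/2}$ and has support $S=\{1,\dots,i\}$. Thus $\beta_S\le t+\delta/2$, and the definition of $\delta$ forces $\beta_S\le t-\delta$. Consequently, *at every break $i$, the set $\{1,\dots,i\}$ is the support of a vector in $\ker A\cap K_{t-\delta/2}$.*

Choose $k\in\{0,\dots,N\}$ to minimize $R^{2k}a_{k+1}$. If $k=0$, then $a_1\le R^{2N}a_{N+1}$ and we are done. Suppose that $k\ge1$. Then

$$a_i\ge R^{2(k+1-i)}a_{k+1},\qquad i=1,\dots,k,\tag{8}$$

so $k$ is a break. Let $T_1\subsetneq\dots\subsetneq T_r=\{1,\dots,k\}$ be the initial segments that end at the breaks up to $k$. Take $\hat w$ from Lemma 4.4 and put

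$$z'=f_k+3\chi a_{k+1}\hat w .$$

Then $Az'=Az$, and $z'$ agrees with $z$ on the blocks beyond $k$. By Lemma 2.1(ii), $z'\in K_t$.

Let $j\in T_i\setminus T_{i-1}$ and $q=k-|T_{i-1}|$. The first index of this layer is $k+1-q$, and $j$ is reached from it in at most $q-1$ steps that cross no break. So (8) gives

$$a_j\ge R^{-(q-1)}R^{2q}a_{k+1}=R^{q+1}a_{k+1}.$$

It follows that

$$\|z'^j\|\le3\chi a_{k+1}(1+2R^q)\le\frac{9\chi}{R}\,a_j=\frac\delta4\|z^j\|.$$

By Lemma 2.1(i), $z-z'\in\ker A\cap K_{t+\delta/2}$, so $c^Tz'\le c^Tz$ by (7). But $\|z'\|<\|z\|$, contradicting the choice of $z$. ∎

**Theorem 4.6.** *Let $A,b,c$ be real and $t\in(t_P,t_D)\setminus\Theta(A)$. Let $\delta$ be the distance from $t$ to $\Theta(A)\cup\{t_P,t_D\}$. Then an optimal pair exists, and*

$$\xi(t)\le2\left(\frac{36\sqrt N\,\bar\chi_A}{\delta}\right)^{2N}\big(\|\hat b\|+\|\hat c\|\big),$$

*where $\hat b$ is the least-norm solution of $Az=b$ and $\hat c$ is the projection of $c$ onto $\ker A$.*

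*Proof.* Apply Lemma 4.5 to a minimizing sequence and pass to a limit. This gives an optimal solution $z^*$ of $(P_t)$ whose blocks have norm at most $R^{2N}\|\hat b\|$.

Problem $(D_t)$ is equivalent to minimizing $\hat b^Ts$ over $(\hat c+\operatorname{range}A^T)\cap K_t^*$. The proofs of Lemmas 4.4 and 4.5 apply to it with the direction of $t$ reversed. We use $\operatorname{range}A^T$ in place of $\ker A$, the numbers $\beta'_S$ in place of $\beta_S$, and the feasibility of $(P_{t-\delta/2})$ for (7). So $(D_t)$ has an optimal solution $s^*$ whose blocks have norm at most $R^{2N}\|\hat c\|$.

It remains to show that there is no duality gap. The convex cone

$$\mathcal C=\{(Az,\ c^Tz+r):\ z\in K_t,\ r\ge0\}$$

is closed, because Lemma 4.5 provides bounded preimages for any convergent sequence in it. If $v<c^Tz^*$, then $(b,v)\notin\mathcal C$. Separation gives $y$ and $\rho\ge0$ with $\rho c-A^Ty\in K_t^*$ and $b^Ty>\rho v$. Primal feasibility excludes $\rho=0$. So $y/\rho$ is dual feasible with value greater than $v$.

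Thus $(z^*,s^*)$ is an optimal pair, and (2) completes the proof. ∎

### 4.3. Lower bounds for $\xi(t)$

In the following examples all cones have the same angle $\theta$. We write $\gamma=\cot\theta$, so that $K_t^j=\{\|\bar z^j\|\le\gamma z_0^j\}$. In each example $c\in K_t^*$ for all $t$, so the dual problem is always feasible.

**Example 1** (a single angle can be very bad). This is Khachiyan's example [11] in circular form. Let $c=e$, and impose the linear equations expressing

$$z^j=(u_j+1;\ u_j-1;\ 2u_{j-1}),\qquad u_0=2.$$

At $\theta=\pi/4$ the cone conditions read $u_j\ge u_{j-1}^2$. Both problems are strictly feasible, and $\xi\ge2^{2^N}$ by (2). On the other hand, $m=2N$ and $\Gamma=O(\sqrt N)$. By estimate (10) below, the average of $\log\xi$ over $\theta\in(0,\pi/4)$ is $O(N\log(2N))$.

**Example 2** (poles of order $N$ occur). Let $c=e$ and

$$z^j=(u_j;\ u_j+u_{j-1}),\qquad u_0=1.$$

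For $\gamma>1$ the problem is feasible, and every feasible point has $(\gamma-1)u_j\ge u_{j-1}$. Hence $\xi\ge(\gamma-1)^{-N}$. So the pole order $N$ given by Theorem 4.3 is attained, and the exponent $2N$ in Theorem 4.6 cannot be lowered below $N$.

**Example 3** ($\Theta(A)$ must be exponentially large). Let $n_j=N+1$, let $e_j$ be the unit vectors of $\mathbb R^N$, and put

$$Az=\sum_{j=1}^N\big(\bar z^j-2^{-j}z_0^je_j\big).$$

For nonempty $S$, define $\sigma_S=(\sum_{j\in S}4^j)^{-1/2}$ and the unit vector $b_S=\sigma_S\sum_{j\in S}2^je_j$.

If $\|g\|\le\gamma$, the vector with blocks $4^j\sigma_S^2(1;g)$ for $j\in S$, and zeros elsewhere, lies in $K_t$. It is mapped by $A$ to $g-\sigma_Sb_S$. So for $\gamma>\sigma_S$, every right-hand side is attained by a point of $K_t$ supported in $S$.

Take a proper nonempty subset $S$, and let $b=b_S$ and $c^Tz=\sum_{j\notin S}z^j_0$. Since $\sigma_{\{1,\dots,N\}}<\sigma_S$, the value $\gamma=\sigma_S$ lies inside the feasibility interval. For $\gamma>\sigma_S$ the optimal value is $0$, so every optimal $z$ is supported in $S$. It satisfies

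$$1=b_S^TAz\le(\gamma-\sigma_S)\sum_{j\in S}z_0^j.$$

Thus $\xi\to\infty$ as $\gamma\downarrow\sigma_S$. The numbers $\sigma_S$ are distinct. Any finite set that could replace $\Theta(A)$ in Theorem 4.6 for this matrix therefore has at least $2^N-2$ elements.

### 4.4. Iteration complexity

We now combine the upper bounds with Lemma 3.1.

**Theorem 4.7.** *Let $t$ be uniformly distributed on an interval of length $\ell>0$ contained in $(t_P,t_D)$, and let $0<\epsilon<1$. Then Algorithm 1 finds an $\epsilon$-solution of (P) and (D) at the angles $\theta(t)$ with probability one. For integer data, its expected number of iterations is*

$$O\left(N\Big(m\log\Gamma+N\log\frac n\ell+\log\frac1\epsilon\Big)\right).$$

*For real data, its expected number of iterations is*

$$O\left(N\Big(N^2+N\log\frac{\bar\chi_A}{\ell}+\log\frac{\Gamma+\|\hat b\|}{\epsilon}\Big)\right).$$

*Proof.* Theorems 4.3 and 4.6 each exclude finitely many $t$, so $\xi(t)<\infty$ almost surely. For any real $p$,

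$$\mathbb E\log\frac1{|t-p|}\le1+\log\frac2\ell,\tag{9}$$

since the left side is largest when $p$ is the midpoint of the interval. In particular, $\mathbb E\log\xi_0=O(\log(N\Gamma/\epsilon)+\log(2/\ell))$.

For integer data, all distances are less than $2$, so $1/\delta_j(t)\le4/(|t-p_j|\,|t-d_j|)$. Theorem 4.3 and (9) give

$$\mathbb E\log(1+\xi(t))\le\log(9h^4)+\sum_j\log(1024n_j)+2N\Big(1+\log\frac2\ell\Big)=O\Big(m\log\Gamma+N\log\frac n\ell\Big).\tag{10}$$

For real data, the set $\Theta(A)\cup\{t_P,t_D\}$ has at most $2^{N+1}$ points. Hence $\Pr(\delta<r)\le2^{N+2}r/\ell$, and

$$\mathbb E\log(1/\delta)\le1+\log(2^{N+2}/\ell).$$

Insert this in Theorem 4.6. In both cases, Lemma 3.1 completes the proof. ∎

For integer data, neither restarts nor a continuous distribution is essential. Fix $0<\eta<1$ and use the explicit value

$$\xi=9h^4\prod_{j=1}^N\frac{256n_j}{\eta^2}.$$

By Theorem 4.3, it satisfies the assumption of [10] at every $t\in(t_P,t_D)$ at distance at least $\eta$ from the $2N$ thresholds. Among any points of $(t_P,t_D)$ spaced at least $2\eta$ apart, at most $2N$ fail this condition. A uniform choice among $200N$ such points uses $O(\log(2N))$ random bits in total and succeeds with probability at least $0.99$.

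## 5. Conclusion

We have bounded the starting parameter of the full NT-step IIPM for CO as a function of a common shift of the angles. For feasible problems with integer data, growth beyond single-exponential is confined to small neighbourhoods of at most $2N$ thresholds, and the largest possible pole order is exactly $N$. For real data, a bound depending on $\bar\chi_A$ holds uniformly in $b$ and $c$, away from $\Theta(A)$ and the ends of the feasibility interval.

These results concern the shifted problem. They do not improve the worst case at a prescribed angle, as Example 1 shows. We do not know the best exponent in Theorem 4.6, which lies between $N$ and $2N$, or whether the term $N^2$ in the real case of Theorem 4.7 is needed.
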